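# Scheduled Model Updates for CMDP with Adversarial Loss: $\log\log T$ with a Margin, $T^{1/6}$ without

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic constrained Markov decision processes (CMDPs) with adversarial losses, stochastic constraints and unknown transitions. The upper confidence primal-dual algorithm of Qiu et al. (2020) monitors every trajectory and rebuilds its transition model $O(SA\log T)$ times. We ask what is possible if the policy may follow the losses in every episode, but trajectories are read only at $M$ times fixed in advance. Under the hypotheses of Qiu et al., $M=O(L+\log\log T)$ suffices for their $\widetilde O(LS\sqrt{AT})$ bound on regret and violation, up to a lower-order term. More generally, for an MDP of fixed size with feasibility margin $\sigma$ and $M\gtrsim\log\log T$, the minimax rate of regret and non-cancelling violation is
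$$\widetilde\Theta\Big(\sqrt T+\min\Big\{\frac{T^{2/3}}{M},\ \frac{\sqrt{T/\sigma}}{M}+\frac1{\sigma^2}\Big\}\Big).$$
Without a margin, the $\sqrt T$ rate therefore takes $\widetilde\Theta(T^{1/6})$ scheduled updates.

## 1 Introduction

A CMDP describes a controller that must keep its losses low while respecting budgets. Such a controller often receives two kinds of information at very different speeds. A fleet of vehicles, for example, sees prices and tolls immediately, whereas the driving logs from which its dynamics are estimated may be collected only on dates booked ahead.

Qiu et al. (2020) studied CMDPs with $S$ states, $A$ actions and $T$ episodes of length $L$, in which losses are adversarial and transitions are unknown. Assuming bounded Lagrange multipliers, they proved that their upper confidence primal-dual (UCPD) algorithm has regret and violation $\widetilde O(LS\sqrt{AT})$. UCPD already runs at two speeds. Its policy moves in every episode, while its confidence set moves only when a visit count doubles. This laziness is central to their violation bound. It still requires inspecting every trajectory, and it allows $O(SA\log T)$ updates at unpredictable times.

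This paper asks how lazy the model can be. *How many model updates are needed if their times are fixed before learning starts, and does the multiplier assumption matter?* There is reason to expect a large number: an adversary can make a region unattractive until an update has passed and then reverse the losses. There is also reason to expect the assumption to be irrelevant, since later work removed it when trajectories are always available.

Our main contribution is to show that both expectations are wrong. Under the assumption, $O(L+\log\log T)$ scheduled updates suffice. To our knowledge, this is new even for unconstrained adversarial MDPs. Without the assumption, $\widetilde\Theta(T^{1/6})$ updates are necessary and sufficient. One algorithm attains both results and the optimal rate between them.

There are two difficulties. **(1)** An optimistic learner may exploit an inaccurate model for a whole batch. We therefore switch from optimism to pessimism at each state-action pair whose update is overdue. **(2)** Pessimism penalizes the best policy, and can even exclude it. We pay for this with a logarithmic barrier, which ensures that the learner can explore a feasible policy poorly only by building a lead over it. The lead is later spent on the cost of pessimism.

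## 2 Related Work

For adversarial MDPs with unknown transitions, Rosenberg and Mansour (2019) and Jin et al. (2020) obtain $\widetilde O(LS\sqrt{AT})$ regret using the doubling epochs of Jaksch et al. (2010). Li and Tsuchiya (2026) and Zhang (2026) reach the optimal leading term $\widetilde O(L\sqrt{SAT})$. Their algorithms process trajectories after every episode or short block, and we do not recover their factor $\sqrt S$. With constraints, Stradi et al. (2024) and Yu et al. (2026) obtain $\sqrt T$ rates without strict feasibility, again with continual access to trajectories.

For fixed losses and no constraints, $\Theta(\log\log T)$ batches are necessary and sufficient in bandits (Perchet et al., 2016; Gao et al., 2019), and $O(L+\log\log T)$ suffice in MDPs (Qiao et al., 2022; Zhang et al., 2022). These are the closest results. They rely on eliminating suboptimal policies, which cannot be done permanently when losses change. Yu and Oh (2026) separate rare parameter updates from frequent action updates in stochastic linear bandits. Work on delayed adversarial MDPs (Lancewicki et al., 2022; Jin et al., 2022) delays the losses too. Its bounds contain the square root of the total delay, which is of order at least $T/\sqrt M$ for $M\ll T$ batches.

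Several of our ingredients have precedents. Negative regret from a logarithmic barrier is used by Agarwal et al. (2017) and Lee et al. (2020). Layerwise exploration with truncated occupancy measures appears in Qian et al. (2024), and with a barrier in Hu et al. (2026), both for stochastic rewards. Zhang (2026) uses a subkernel of lower confidence bounds. Mixing the comparator with a strictly feasible policy is standard in safe learning, as in Stradi et al. (2024).

## 3 Problem Formulation

The state space has layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_L=\{s_L\}$, with $S$ states in total, and there are $A$ actions. We write $z=(s,a)$ for a pair in $\mathcal Z_k=\mathcal S_k\times\mathcal A$, where $k<L$, and $k(z)$ for its layer. The unknown kernel $P(\cdot|z)$ is supported on $\mathcal S_{k(z)+1}$. A policy $\pi$ has occupancy measure $\theta^\pi(z,s')$, and $\Delta$ is the polytope of these measures.

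In episode $t\le T$, where $T\ge4$, the learner executes a policy $\pi_t$ with occupancy measure $\overline\theta^t$. It then observes the whole loss function $f^t(z,s')$ and the constraint functions $g_1^t,\dots,g_I^t$. The losses are arbitrary and may depend on the past. The tuple $(g_i^t)_i$ is drawn afresh from a fixed distribution with mean $(g_i)_i$. Let $\mathbf g(\theta)=(\langle g_i,\theta\rangle)_i$, define $\mathbf g^t$ likewise, and let $\mathbf c$ be the known budget vector.

**Assumption 3.1.** Some $\theta\in\Delta$ satisfies $\mathbf g(\theta)\le\mathbf c$. Moreover, $\|f^t\|_\infty\le1$, $\sum_i\|g^t_i\|_\infty\le1$ and $\sum_i|c_i|\le L$.

Let $\theta^*$ be a feasible occupancy measure with the least total loss. We consider
$$\mathrm{Regret}=\sum_t\langle f^t,\overline\theta^t-\theta^*\rangle,\qquad \mathrm{Violation}=\Big\|\Big[\sum_t(\mathbf g^t(\overline\theta^t)-\mathbf c)\Big]_+\Big\|_2,$$
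$$\mathrm{Violation}^+=\sum_t\big\|[\mathbf g(\overline\theta^t)-\mathbf c]_+\big\|_2 .$$
The first two are the metrics of Qiu et al. (2020). The third allows no cancellation between episodes.

**Definition 3.2.** A learner has *$M$ scheduled updates* if it chooses at most $M$ times before the first episode, and each $\pi_t$ depends only on its private randomness, the functions revealed so far, and the trajectories up to the last chosen time before $t$.

We fix $\zeta\in(0,1)$ and write
$$\iota=\log(10S^2AT/\zeta),\qquad \Phi=LS\sqrt A,\qquad K=\min\{M,SA\},\qquad N_k=|\mathcal Z_k||\mathcal S_{k+1}|.$$
Note that $\sum_k\sqrt{N_k}\le S\sqrt A$. Throughout, $\widetilde O$ hides powers of $\iota$.

## 4 Proposed Algorithm

The algorithm takes $M$ and a target error $R$ as input. It plans in a *subkernel*, that is, a nonnegative array $Q(s'|z)$ whose *leak* $\varepsilon_Q(z)=1-\sum_{s'}Q(s'|z)$ is nonnegative. Leaked mass leaves the system.

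Let $x_Q^\pi(z)$ be the mass that $\pi$ sends to $z$ under $Q$. These vectors form the polytope
$$X(Q)=\Big\{x\ge0:\ \sum_ax(s_0,a)=1,\ \ \sum_ax(s',a)=\sum_zx(z)Q(s'|z)\ \text{ for }s'\ne s_0,s_L\Big\}.$$
To *play* $x$ is to execute $\pi(a|s)\propto x(s,a)$, with any choice at states of mass zero. If $Q\le P$ entrywise and $x=x^\pi_Q$, then
$$\theta^\pi(z,s')\ge x(z)Q(s'|z),\qquad \sum_{z,s'}\big(\theta^\pi(z,s')-x(z)Q(s'|z)\big)=\sum_z(L-k(z))\,\varepsilon_Q(z)x(z).\tag{1}$$
The identity holds because mass leaked in layer $k$ is missing from $L-k$ steps.

Let $x^t$ be the vector played in episode $t$. The *planned count* $n_t(z)=1+\sum_{r\le t}x^r(z)$ can be maintained without reading new trajectories.

At a scheduled time, suppose $z$ has been visited $V$ times and followed by $s'$ with frequency $\hat p$. Its lower confidence value is the least $p\ge0$ such that
$$\hat p\le p+\sqrt{2p\iota/V}+\iota/V,$$
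and is $0$ if $V=0$. Let $\underline P_t(s'|z)$ be the largest such value over the scheduled times up to $t$. If $\underline P_t$ is ever not a subkernel, the learner continues arbitrarily.

### 4.1 Warm-Up and Schedule

The warm-up has stages $q=0,\dots,L$, each followed by an update. Their lengths are $b_q=\lceil\sqrt{N_qT}\rceil$ for $q<L$ and $b_L=\lceil R/L\rceil$. Write $b_{j:q}=b_j+\dots+b_q$.

Let $P^{(q)}$ be the lower model at the start of stage $q$, with $P^{(0)}=0$. Throughout stage $q$ we play
$$x^{(q)}\in\arg\max_{x\in X(P^{(q)})}\sum_z\omega_q(z)\log\big(x(z)+1/T\big).\tag{2}$$
Here $\omega_L\equiv1$, and for $q<L$ and $z\in\mathcal Z_j$,
$$\omega_q(z)=\frac{|\mathcal S_{j+1}|\,b_q}{b_j\,b_{j:q}}\ \text{ if }j\le q,\qquad \omega_q(z)=0\ \text{ otherwise}.$$

The warm-up ends at $t_0=b_{0:L}$. The remaining scheduled times are the terms below $T$ of
$$t_{m+1}=t_m+\big\lceil 6\sqrt{Tt_m}/M\big\rceil .$$
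*Batch $m$* consists of the episodes in $(t_m,t_{m+1}]$.

**Lemma 4.1.** If $M\ge M_0:=2(L+\log_2\log_2T+3)$, there are at most $M$ scheduled times.

### 4.2 Computing Policies Between Updates

After the warm-up, we keep a working model $Q$ and reference counts $\bar n$, initially $\underline P_{t_0}$ and $n_{t_0}$. The *overdue* pairs in episode $t$ are
$$J_t=\{z:n_{t-1}(z)\ge2\bar n(z)\}.$$
Split the last sum in (1) into $e_t^+(x)$, over $z\in J_t$, and $e_t^-(x)$, over $z\notin J_t$. For a function $\phi$ on triples, let $\phi[x]=\sum_{z,s'}x(z)Q(s'|z)\phi(z,s')$.

Let $h$ be the power of two with $h<t\le2h$. Let $\hat g_i$ and $\hat w_i$ be the averages of $g_i^r$ and $\|g_i^r\|_\infty$ over $r\le h$. Define the affine surrogates
$$F_t(x)=f^t[x]+e_t^+(x)-e_t^-(x),\qquad G_{t,i}(x)=\hat g_i[x]+\hat w_i\big(e_t^+(x)-e_t^-(x)\big)-c_i .$$
They are pessimistic about mass leaked at overdue pairs and optimistic about all other leaked mass.

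For $t$ in batch $m$, set
$$\alpha=\sqrt{\frac T{SA}},\quad \Gamma=\frac R{SA\iota},\quad \tau=\frac{RM}{KT},\quad \tau_t=\tau\sqrt{\frac T{t_m}},\quad \tau_t'=\tau_t\mathbb 1\{J_t\ne\emptyset\},$$
$$\xi_t=3L\sqrt{\iota/h},\qquad \chi=240\,\iota^3\Phi/\sqrt T.$$
The decision set is
$$\mathcal X_t=\big\{x\in X(Q):\|[G_t(x)]_+\|_2\le\xi_t+2\chi+\tau'_t\big\}.$$

A *segment* is a maximal run of episodes on which $(Q,\bar n,J_t,h)$ is constant. With $D(x,y)=\sum_z\big(x(z)\log\frac{x(z)}{y(z)}-x(z)+y(z)\big)$, the update is
$$x^t=\arg\min_{x\in\mathcal X_t}\ e_t^+(x)-e_t^-(x)-\frac\Gamma h\sum_z\log\big(x(z)+1/T\big)+\alpha D(x,y^t).\tag{3}$$
At the start of a segment, $y^t\equiv1/(SA)$. Within a segment, $y^{t+1}(z)=x^t(z)e^{-\ell_t(z)/\alpha}$, where $\ell_t(z)=\sum_{s'}Q(s'|z)f^t(z,s')$.

**Algorithm 1 (Scheduled Mirror Descent).** Run the warm-up (2). Then, for $t=t_0+1,\dots,T$:

1. If $\mathcal X_t\neq\emptyset$, play $x^t$ from (3).
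2. Otherwise, *replay*: in the $j$-th such episode, execute the policy of the $j$-th non-replay episode, counting the warm-up. Use any policy if that episode does not exist yet. Set $x^t=0$.
3. If $t$ is scheduled and $n_t(z)\ge2\bar n(z)$ for some $z$, set $Q=\underline P_t$ and $\bar n=n_t$.

By step 3, $J_t$ is empty in the first episode of each batch. A segment with $J_t\neq\emptyset$ therefore lies within one batch, and so $\mathcal X_t$ is constant on every segment.

Let $w_i=\mathbb E\|g_i^t\|_\infty$, so that $w_i\ge\|g_i\|_\infty$ and $\|\mathbf w\|_2\le1$. Let $\overline G_t$ be $G_t$ with $(g_i,w_i)$ in place of $(\hat g_i,\hat w_i)$.

**Lemma 4.2.** With probability at least $1-\zeta$, all of the following hold.

(a) At every scheduled time $t$, for all $z,s'$,
$$0\le P(s'|z)-\underline P_t(s'|z)\le8\sqrt{\frac{P(s'|z)\iota}{n_t(z)}}+\frac{8\iota}{n_t(z)},\qquad \varepsilon_{\underline P_t}(z)\le16\sqrt{\frac{|\mathcal S_{k(z)+1}|\iota}{n_t(z)}}.$$

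(b) For all $t>t_0$ and $x\in X(Q)$, we have $\|G_t(x)-\overline G_t(x)\|_2\le\xi_t$.

(c) $\mathrm{Violation}\le\mathrm{Violation}^++3L\sqrt{T\iota}$.

## 5 Main Results

**Definition 5.1.** An instance has *margin* $\sigma\ge0$ if, for every $\mathbf y$ with $\|\mathbf y\|_2\le\sigma$, some $\theta\in\Delta$ satisfies $\mathbf g(\theta)+\mathbf y\le\mathbf c$.

Margin $0$ is feasibility, and Slater's condition with slack $\sigma$ implies margin $\sigma$. The next lemma shows that the hypotheses of the main theorem of Qiu et al. (2020), in which $\overline\sigma$ is an absolute constant, also give a margin.

**Lemma 5.2.** For some loss $f$, let $q(\eta)=\min_{\theta\in\Delta}\{\langle f,\theta\rangle+\langle\eta,\mathbf g(\theta)-\mathbf c\rangle\}$ for $\eta\ge0$. Suppose its set of maximizers $\mathcal V^*$ is nonempty and bounded. Suppose also that $\max q-q(\eta)\ge\overline\sigma\operatorname{dist}(\eta,\mathcal V^*)$ whenever this distance is sufficiently large. Then the instance has margin $\overline\sigma$.

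**Theorem 5.3.** There is an absolute constant $C$ with the following property. Suppose Assumption 3.1 holds, the instance has margin $\sigma\ge0$, $M\ge M_0$, and
$$R\ge C\iota^3\Bigg(\Phi\sqrt T+\min\Bigg\{\frac{(L\Phi^2K^2T^2)^{1/3}}M,\ \ \frac\Phi M\sqrt{\frac{LKT}\sigma}+\frac{L\Phi^2}{\sigma^2}\Bigg\}\Bigg),\tag{4}$$
where $1/0=\infty$. Then Algorithm 1 has at most $M$ scheduled updates, and with probability at least $1-\zeta$,
$$\mathrm{Regret},\ \mathrm{Violation},\ \mathrm{Violation}^+\ \le\ O(\iota R).$$

For the converse, fix the layers and the action set. Let $\mathcal R^+(T,M,\sigma)$ be the infimum of all $R$ for which some learner with $M$ scheduled updates ensures $\max\{\mathrm{Regret},\mathrm{Violation}^+\}\le R$ with probability at least $0.95$. This is required for every instance with margin $\sigma$ and every loss sequence fixed in advance. Define $\mathcal R$ in the same way with $\mathrm{Violation}$. The learner may know $\sigma$ and may randomize its schedule.

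**Theorem 5.4.** Let $L\ge2$, $|\mathcal S_1|\ge2$, $A\ge4$, $M\ge1$ and $0\le\sigma\le1/2$. For an absolute constant $c>0$,
$$\mathcal R\ge c\Big(\sqrt T+\frac{\min\{T^{2/3},\sqrt{T/\sigma}\}}M\Big),\qquad \mathcal R^+\ge c\Big(\sqrt T+\min\Big\{\frac{T^{2/3}}M,\frac{\sqrt{T/\sigma}}M+\frac1{\sigma^2}\Big\}\Big).$$
This holds even with a single known, deterministic constraint function.

**Corollary 5.5.**

1. Under the hypotheses of Qiu et al. (2020), $\lceil M_0\rceil=O(L+\log\log T)$ scheduled updates give regret and both violations $\widetilde O(LS\sqrt{AT}+L^3S^2A)$. Without constraints, they give regret $\widetilde O(LS\sqrt{AT})$.
2. For fixed layers and actions and for $\sigma$ as in Theorem 5.4, and for $M\ge M_0$, the lower bound on $\mathcal R^+$ is tight up to logarithmic factors. So is the lower bound on $\mathcal R$ when $\sigma\le T^{-1/3}$ or $\sigma\ge T^{-1/4}$.
3. For such fixed layers and actions and $\sigma=0$, the number of scheduled updates necessary and sufficient for the rate $\widetilde O(\sqrt T)$ is $\widetilde\Theta(T^{1/6})$, under either violation metric.

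*Proof.* For part 1, use Lemma 5.2 and $LK\le M^2$ in (4). An unconstrained problem is the case $I=1$, $g_1=0$, $c_1=L$, which has margin $L$. Its term $L\Phi^2/\sigma^2=LS^2A$ is at most $\Phi\sqrt T$ unless $T<S^2A$, in which case the claim is trivial. Parts 2 and 3 follow by comparing the two theorems. ∎

**Remark 5.6.** By Lemma 6.1, the algorithm changes its working model only $O(SA\iota)$ times, however large $M$ is. The $T^{1/6}$ updates are thus the price of fixing their times in advance.

## 6 Theoretical Analysis

This section states the lemmas and derives the theorems from them. The lemmas are proved in the supplementary material.

### 6.1 Proof of Regret Bound

We work on the event of Lemma 4.2. Constants hidden in $O(\cdot)$ do not depend on $C$. All three metrics are at most $2LT$, so we may assume $R\le LT/4$. For large $C$, (4) then gives
$$T\ge S^2A,\qquad b_{0:L-1}\le t_0/4,\qquad R\le Lt_0\le3R,\qquad t_0\le T.\tag{5}$$

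In *Case I*, the minimum in (4) is attained by its first entry, and we put $\varsigma=\tau$. Otherwise we are in *Case II* and put $\varsigma=\sigma$. In both cases, (4) implies
$$\Big(1+\frac L\varsigma\Big)\frac{\iota^3\Phi^2KT}{M^2R^2}\le\frac2C.\tag{6}$$

By (1), every $x=x_Q^\pi$ satisfies
$$-2e_t^-(x)\le F_t(x)-\langle f^t,\theta^\pi\rangle\le2e_t^+(x),\qquad |F_t(x)|\le L,\tag{7}$$
$$-2e_t^-(x)\mathbf w\le\overline G_t(x)-\big(\mathbf g(\theta^\pi)-\mathbf c\big)\le2e_t^+(x)\mathbf w.\tag{8}$$
Thus the learner pays for $e_t^-$ and the comparator pays for $e_t^+$. The first lemma controls the learner's share.

**Lemma 6.1.** Each pair is overdue in at most $2\iota$ batches. There are $O(SA\iota)$ segments. Batch $m$ has at most $6\sqrt{Tt_m}/M$ episodes with $J_t\ne\emptyset$. Finally,
$$\sum_{t>t_0}\big(e_t^-(x^t)+\xi_t+\chi+\tau_t'\big)=O(\iota R).$$

The warm-up lets us measure the comparator's share in the single model $P^\circ=P^{(L)}$.

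**Lemma 6.2.** For every policy $\pi$ and every $t>t_0$,
$$e_t^+(x_Q^\pi)\le3L\sum_{z\in J_t}x^\pi_{P^\circ}(z)\,\varepsilon_Q(z)+\chi .$$

Let $\pi^*$ be a policy with occupancy measure $\theta^*$, and define
$$u^\circ=x^{\pi^*}_{P^\circ},\qquad \rho_t=3L\sum_{z\in J_t}u^\circ(z)\varepsilon_Q(z),\qquad d_t=\rho_t^2/\tau_t .$$
An episode $t>t_0$ is *bad* if we are in Case I and $2\rho_t>\tau_t$. All other episodes after $t_0$ are *good*, and so are the episodes of stage $L$ of the warm-up. Each segment is entirely good or entirely bad.

**Lemma 6.3.** A bad episode satisfies $1\le4d_t/\varsigma$. For a good episode $t>t_0$, there is $u_t\in\mathcal X_t$, constant on the segment, such that $u_t\ge u^\circ/2$ and
$$F_t(u_t)\le\langle f^t,\theta^*\rangle+2\chi+\tau_t'+(1+4L/\varsigma)\,d_t .$$

We measure how poorly the learner has explored $\pi^*$ by
$$Z_t(z)=\sum_{r\le t,\ r\text{ good}}\frac{u^\circ(z)}{r\,(x^r(z)+1/T)},\qquad Z_t=\sum_zZ_t(z).$$
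The next two lemmas are the core of the proof. The first says that poor exploration comes with a lead over the comparator. The second says that a small fraction of this lead pays for pessimism.

**Lemma 6.4.** For all $t_0\le t\le T$,
$$\sum_{t_0<r\le t,\ r\text{ good}}\big(F_r(x^r)-F_r(u_r)\big)\le O(R)-\frac\Gamma2Z_t .$$

**Lemma 6.5.** For all $t_0\le t\le T$, at least half of the first $t$ episodes are good, and
$$\Big(1+\frac L\varsigma\Big)\sum_{t_0<r\le t}d_r\le O(1/C)\,\Gamma Z_t .$$

*Proof of the regret bound in Theorem 5.3.* The warm-up costs at most $2Lt_0\le6R$. A bad episode costs at most $2L\le8Ld_t/\varsigma$. By (7) and Lemma 6.3, a good episode $t>t_0$ costs at most
$$F_t(x^t)-F_t(u_t)+2e_t^-(x^t)+2\chi+\tau_t'+(1+4L/\varsigma)d_t .$$
Summing and applying Lemmas 6.1, 6.4 and 6.5 gives
$$\mathrm{Regret}\le O(\iota R)-\frac\Gamma2Z_T+O(1/C)\,\Gamma Z_T\le O(\iota R)$$
for a large enough absolute constant $C$. ∎

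### 6.2 Proof of Constraint Violation Bound

*Proof of the violation bounds in Theorem 5.3.* Consider a non-replay episode $t>t_0$. Since $x^t\in\mathcal X_t$, inequality (8) and Lemma 4.2(b) give
$$\|[\mathbf g(\overline\theta^t)-\mathbf c]_+\|_2\le2\xi_t+2\chi+\tau_t'+2e_t^-(x^t).$$
By Lemma 6.1 and (5), the non-replay episodes, including the warm-up, contribute $O(\iota R)$ to $\mathrm{Violation}^+$.

Replay episodes are bad, by Lemma 6.3. If the $j$-th replay occurs at time $t$, then $j\le t/2$ by Lemma 6.5, so at least $j$ non-replay episodes precede it. Each replay therefore copies a different non-replay episode, and replays at most double the total. Lemma 4.2(c) then bounds $\mathrm{Violation}$. ∎

### 6.3 Proof of Lower Bound

*Proof of Theorem 5.4.* Only the first step of an episode carries loss or cost. Action $a\in\{0,1,2,3\}$ leads to two states $s_\pm\in\mathcal S_1$ with probabilities $(1\pm\mu_a)/2$. Further actions are copies of action $0$, and later transitions are fixed. Set $g(s_0,a,s_\pm)=\pm1$ and let the budget be $0$.

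Write $p_t(a)=\pi_t(a|s_0)$, so that the expected cost is $\sum_ap_t(a)\mu_a$. For $\nu\in(0,1/2]$, consider three models, each with margin $\sigma$:
$$\mu^{0}=(0,0,-\sigma,\sigma),\qquad\mu^{1}=(0,\nu,-\sigma,\sigma),\qquad\mu^{2}=(0,\nu,\sigma,-\sigma).$$
Here $\mathrm{Violation}\le\mathrm{Violation}^+$. Fix a learner that achieves level $R$ with probability at least $0.95$.

**The term $\sqrt T$.** In model $\mu^0$, give actions $1$ and $0$ the losses $\varrho_t$ and $-\varrho_t$, where the $\varrho_t$ are independent uniform signs. Give actions $2$ and $3$ zero loss. The regret is at least
$$Y=\Big|\sum_t\varrho_t\Big|+\sum_t(p_t(1)-p_t(0))\varrho_t .$$
We have $\mathbb EY\ge\sqrt{T/3}$ and $\mathbb EY^2\le4T$. The Paley–Zygmund argument gives $\Pr(Y>\mathbb EY/5)\ge0.64/12>0.05$. Some fixed sign sequence therefore forces $R\ge\sqrt T/9$. This proves the theorem if $T<20M$, so assume $T\ge20M$.

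**A window without updates.** Let $B=\lfloor T/(20M)\rfloor\ge T/(40M)$. Among $20M$ disjoint windows of length $B$, some window $W=(t^-,t^-+B]$ contains no scheduled time with probability at least $0.95$. Call this event $E_0$.

Fix $\delta\in(0,1]$ and put $\gamma=\delta B/(2T)$. We use two loss sequences. In both, action $0$ always has loss $0$, actions $2$ and $3$ always have loss $1$, and action $1$ has loss $\gamma$ up to time $t^-$. In the first sequence, action $1$ has loss $0$ after $t^-$. In the second, it has loss $-\delta$ on $W$ and $0$ after $W$.

In model $\mu^0$ with the first sequence, compare the learner with action $0$. With probability at least $0.95$,
$$E_1:\qquad\sum_{t\le t^-}p_t(1)\le R/\gamma,\qquad\sum_{t\le t^-}\big(p_t(2)+p_t(3)\big)\le R.$$
The sequences agree up to $t^-$, so $E_1$ has the same probability under the second sequence, which we use from now on.

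Action $1$ now has total loss at most $-\delta B/2$ and is feasible in $\mu^0$. Hence, if $R\le\delta B/4$, then with probability at least $0.95$ in $\mu^0$,
$$E_2:\qquad U:=\sum_{t\in W}p_t(1)\ge B/4 .$$
So $E=E_0\cap E_1\cap E_2$ has probability at least $0.85$ in $\mu^0$.

**Change of measure.** Let $t^\dagger\le t^-$ be the last time at which the partial sums obey both inequalities of $E_1$. It is a stopping time, since $p_t$ is determined before episode $t$. The event $E$, and on it the policies in $W$, are determined by the learner's randomness and the first $t^\dagger$ trajectories.

Two sign distributions with means $m,m'\in[-\frac12,\frac12]$ have divergence at most $\frac43(m-m')^2$. By the chain rule, the laws $\mathbb P^j$ of these stopped data satisfy
$$\mathrm{KL}(\mathbb P^0\|\mathbb P^1)\le\frac{4\nu^2R}{3\gamma},\qquad \mathrm{KL}(\mathbb P^0\|\mathbb P^2)\le\frac{4\nu^2R}{3\gamma}+\frac{16\sigma^2R}3.$$
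By Pinsker's inequality, $\mathbb P^1$ is within total variation $0.2$ of $\mathbb P^0$ if $\nu^2R/\gamma\le1/50$. The same holds for $\mathbb P^2$ if also $\sigma^2R\le1/200$.

**Both metrics.** Take
$$\nu=\tfrac12\min\{T^{-1/3},(\sigma T)^{-1/2}\},\qquad\delta=\frac\nu{2\sigma+\nu},$$
and suppose $R\le\nu B/100$. Then $R\le\delta B/4$ and $\nu^2R/\gamma\le T\nu^2(2\sigma+\nu)/50\le1/50$. So $E$ has probability at least $0.65$ in $\mu^1$, and it intersects the event on which the learner's guarantee holds.

On the intersection, let $U'=\sum_{t\le T}p_t(2)$. The regret against action $0$ gives $U'-\delta U\le R$. The violation gives $\nu U-\sigma U'\le R$. Since $\sigma\delta\le\nu/2$,
$$\frac{\nu B}8\le(\nu-\sigma\delta)U\le(1+\sigma)R\le\frac32R,$$
a contradiction. Hence $R>\nu B/100$ for either metric, which proves the bound on $\mathcal R$.

**No cancellation.** Now let the guarantee concern $\mathrm{Violation}^+$. Take $\nu=T^{-1/3}/2$ and $\delta=1$, and suppose $R\le\min\{\nu B/100,\,1/(200\sigma^2)\}$. All the conditions above hold. The violations accumulated on $W$ in models $\mu^1$ and $\mu^2$ are
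$$\sum_{t\in W}\big[\nu p_t(1)\mp\sigma(p_t(2)-p_t(3))\big]_+ .$$
They add up to at least $2\nu U$, so on $E$ one of them is at least $\nu B/4$. For some $j\in\{1,2\}$, the corresponding subevent of $E$ has probability at least $0.42$ in $\mu^0$, and hence at least $0.22$ in $\mu^j$. On it, $\mathrm{Violation}^+\ge\nu B/4>R$, a contradiction.

Thus $\mathcal R^+\gtrsim\min\{T^{2/3}/M,\sigma^{-2}\}$. Combining the three bounds, using $\max\{\min(a,b),\min(a,b')\}\ge\frac12\min(a,b+b')$, finishes the proof. ∎

## 7 Conclusion

With a constant feasibility margin, a CMDP with adversarial losses can be learned at the $\sqrt T$ rate from $O(L+\log\log T)$ scheduled model updates. Without a margin, $\widetilde\Theta(T^{1/6})$ are needed. For non-cancelling violation, the dependence on $T$, $M\ge M_0$ and $\sigma$ is optimal up to logarithms. We do not claim optimal dependence on $L$, $S$ and $A$. For cancelling violation, our bounds can differ when $T^{-1/3}<\sigma<T^{-1/4}$.

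# Supplementary Material

## A Proofs of the Lemmas in Sections 4 and 5

### A.1 Proof of Lemma 4.1

Put $a_m=t_mM^2/(36T)$. Then $a_0\ge1/T$ and $a_{m+1}\ge a_m+\sqrt{a_m}$. After $\lceil\log_2\log_2T\rceil$ steps we have $a_m\ge1/2$, and after one more, $a_m\ge1$.

From then on, $\sqrt{a_{m+1}}\ge\sqrt{a_m}+1/3$. At most $M/2$ further steps give $\sqrt{a_m}\ge M/6$, that is, $t_m\ge T$. Together with the $L+1$ warm-up updates, the total is at most $L+\log_2\log_2T+3+M/2\le M$. ∎

### A.2 Proof of Lemma 4.2

We use three concentration bounds.

First, by Bernstein's inequality, for each $(z,s')$ and $V\le T$, the frequency $\hat p$ over the first $V$ visits to $z$ satisfies $|\hat p-p|\le\sqrt{2p\iota/V}+\iota/V$, where $p=P(s'|z)$. This fails with probability at most $2e^{-\iota}$.

Second, let $V_t(z)$ count the visits to $z$ up to episode $t$, and let $\overline\theta^r(z)$ be the probability of a visit in episode $r$. The process $\exp\big(\frac12\sum_{r\le t}\overline\theta^r(z)-V_t(z)\big)$ is a supermartingale. So $V_t(z)\ge\frac12\sum_{r\le t}\overline\theta^r(z)-\iota$ for all $t$, except with probability $e^{-\iota}$.

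Third, a Euclidean martingale started at zero, with $n$ increments of norm at most $b$, has norm at most $b\sqrt{2n\iota}$ except with probability $2e^{-\iota}$ (Pinelis, 1994). We apply this with $b=2$ to the centered sums of $(g_i^r(z,s'))_i$ for each $(z,s')$, and of $(\|g_i^r\|_\infty)_i$, for every $n\le T$. We also apply it with $b=2L$ to $\sum_t(\mathbf g^t-\mathbf g)(\overline\theta^t)$.

The total failure probability is at most $10S^2ATe^{-\iota}=\zeta$. The last application gives (c).

For (a), the first bound shows that every lower confidence value lies between $p-2\sqrt{2p\iota/V}-2\iota/V$ and $p$. All models are therefore below $P$, and so $x^r(z)\le\overline\theta^r(z)$. If $n_t(z)\le8\iota$, the first claim of (a) is now immediate. Otherwise, the second bound gives $V_t(z)\ge n_t(z)/4$, and the claim follows by substitution. Summing over $s'$ gives
$$\varepsilon_{\underline P_t}(z)\le\min\{1,8\sqrt y+8y\}\le16\sqrt y,\qquad y=|\mathcal S_{k(z)+1}|\iota/n_t(z).$$

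For (b), the vector $G_t(x)-\overline G_t(x)$ is a combination of estimation errors, each of norm at most $3\sqrt{\iota/h}$. By (1), the absolute values of the coefficients add up to at most $L$. ∎

### A.3 Proof of Lemma 5.2

Let $\mathbf p\ge0$ be a unit vector. Apply the hypothesis at $\eta=r\mathbf p$, divide by $r$, and let $r\to\infty$. This gives $\min_\theta\langle\mathbf p,\mathbf g(\theta)-\mathbf c\rangle\le-\overline\sigma$.

Hence, if $\|\mathbf y\|_2\le\overline\sigma$, then $\min_\theta\langle\mathbf p,\mathbf g(\theta)+\mathbf y-\mathbf c\rangle\le0$ for every $\mathbf p\ge0$. The minimax theorem, with $\mathbf p$ ranging over the simplex, gives the required $\theta$. ∎

## B Proofs of the Lemmas in Section 6.1

### B.1 Proof of Lemma 6.1

If $z$ is overdue in a batch, its reference count at least doubles at the end of that batch, unless play ends. Counts lie in $[1,T+1]$, so this happens in at most $2\iota$ batches. Likewise, each reset in step 3 doubles some reference count, so there are at most $2SA\iota$ resets. A new segment requires a reset, a newly overdue pair, or a change of $h$. There are therefore $O(SA\iota)$ segments.

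The first episode of batch $m$ has $J_t=\emptyset$, and the batch has at most $6\sqrt{Tt_m}/M$ other episodes. Its contribution to $\sum_t\tau_t'$ is thus at most $6T\tau/M=6R/K$. At most $\min\{M,2SA\iota\}\le2K\iota$ batches contribute, so $\sum_t\tau_t'\le12\iota R$.

For $z\notin J_t$, Lemma 4.2(a) gives $\varepsilon_Q(z)\le16\sqrt{2|\mathcal S_{k(z)+1}|\iota/n_{t-1}(z)}$. Since $n_t\le2n_{t-1}$,
$$\sum_t\frac{x^t(z)}{\sqrt{n_{t-1}(z)}}\le3\big(\sqrt{n_T(z)}-1\big)\le3\sqrt{n_T(z)-1}.$$
Also, $\sum_{z\in\mathcal Z_k}(n_T(z)-1)\le T$. The Cauchy–Schwarz inequality in each layer yields
$$\sum_te_t^-(x^t)=O\Big(L\sum_k\sqrt{N_kT\iota}\Big)=O(\Phi\sqrt{T\iota})=O(R).$$
Finally, $\sum_t(\xi_t+\chi)=O(\iota^3\Phi\sqrt T)=O(R)$. ∎

### B.2 Proof of Lemma 6.2

First-order optimality in (2) gives, for every $u\in X(P^{(q)})$,
$$\sum_z\frac{\omega_q(z)\,u(z)}{x^{(q)}(z)+1/T}\le\sum_z\omega_q(z).\tag{9}$$
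Since $t_0\le T$, comparison with an integral gives
$$\sum_{j\le k}\frac{b_j}{b_{j:k}}\le\iota,\qquad\sum_{q\ge j}\frac{b_q}{b_{j:q}}\le\iota.\tag{10}$$

For $j\le k<L$, let $\beta_{j,k}=b_j/(\iota b_{j:k})\le1$. For $z\in\mathcal Z_j$, define an auxiliary subkernel by
$$P'(s'|z)=\min\Big\{P(s'|z),\ \min_{j\le k<L}(1+\beta_{j,k})P^{(k+1)}(s'|z)\Big\}.$$
Multiplying along paths and using (10), we get for $z\in\mathcal Z_j$ and $j\le q\le L$,
$$x^\pi_{P'}(z)\le\prod_{j'<j}(1+\beta_{j',q-1})\;x^\pi_{P^{(q)}}(z)\le3x^\pi_{P^{(q)}}(z).\tag{11}$$

We next show that $P'$ leaks little mass. Fix $z\in\mathcal Z_j$ and $j\le k<L$. Write $\beta=\beta_{j,k}$ and $p=P(s'|z)$, and let $n$ be the planned count of $z$ after stage $k$. By Lemma 4.2(a),
$$p-(1+\beta)P^{(k+1)}(s'|z)\le16\sqrt{\frac{p\iota}n}+\frac{16\iota}n-\beta p\le\frac{80\iota}{\beta n}=\frac{80\iota^2}{b_j}\cdot\frac{b_{j:k}}n .$$
We have $n\ge\sum_{q=j}^kb_q(x^{(q)}(z)+1/T)$. Jensen's inequality and $b_{j:q}\le b_{j:k}$ for $q\le k$ then give
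$$\frac{b_{j:k}}n\le\sum_{q=j}^{L-1}\frac{b_q}{b_{j:q}}\cdot\frac1{x^{(q)}(z)+1/T}.$$
The right side does not depend on $k$. Summing over $s'$, we obtain
$$\varepsilon_{P'}(z)\le80\iota^2\sum_{q<L}\frac{\omega_q(z)}{x^{(q)}(z)+1/T}.$$
Now (11), (9) and (10), in this order, imply
$$\sum_zx^\pi_{P'}(z)\varepsilon_{P'}(z)\le240\iota^2\sum_{q<L}\sum_z\omega_q(z)\le240\iota^3\sum_j\frac{N_j}{b_j}\le\frac\chi L.\tag{12}$$

Finally, we couple $Q$ and $P'$. Draw a true trajectory of $\pi$ and independent uniform variables $\upsilon_k\in[0,1]$. Call step $k$ *$Q$-fatal* if $\upsilon_k>Q(s_{k+1}|z_k)/P(s_{k+1}|z_k)$, and define *$P'$-fatal* in the same way.

The sum $\sum_{z\in J_t}x_Q^\pi(z)\varepsilon_Q(z)$ is the probability that the first $Q$-fatal step occurs at a pair of $J_t$. On that event, either some step is $P'$-fatal, or a pair of $J_t$ is reached with no earlier $P'$-fatal step and its own step is $Q$-fatal. By (12), the sum is at most
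$$\frac\chi L+\sum_{z\in J_t}x^\pi_{P'}(z)\varepsilon_Q(z).$$
Multiply by $L$ and apply (11) with $q=L$. ∎

### B.3 Proof of Lemma 6.3

In a bad episode, $4d_t>\tau_t\ge\tau=\varsigma$.

Now let $t$ be good, and put $u=x_Q^{\pi^*}$. Since $Q\ge P^\circ$, we have $u\ge u^\circ$. Lemma 6.2, (7) and (8) give
$$F_t(u)\le\langle f^t,\theta^*\rangle+2\rho_t+2\chi,\qquad\overline G_t(u)\le(2\rho_t+2\chi)\mathbf w.$$
Also $2\rho_t\le\tau_t'+d_t$, by the AM–GM inequality and because $\rho_t=0$ when $J_t=\emptyset$.

In Case I, we have $2\rho_t\le\tau_t'$. So $u\in\mathcal X_t$ by Lemma 4.2(b), and we take $u_t=u$.

In Case II, let $x\in X(P^\circ)$ be arbitrary. We have $\sum_zx(z)|\mathcal S_{k(z)+1}|\le S$ and $\bar n(z)\ge b_L(x^{(L)}(z)+1/T)$. Lemma 4.2(a), the Cauchy–Schwarz inequality, (9) with $q=L$, and (4) give
$$3L\sum_zx(z)\varepsilon_Q(z)\le48L\sqrt{S\iota\cdot\frac{SA}{b_L}}\le48\Phi\sqrt{\frac{\iota L}R}\le\frac\sigma8.\tag{13}$$
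In particular, $\rho_t\le\sigma/8$.

Fix a policy $\pi'$ with $\mathbf g(\theta^{\pi'})\le\mathbf c-\sigma\mathbf w$, and put $u'=x_Q^{\pi'}$. By (8), Lemma 6.2 and (13), we have $\overline G_t(u')\le(2\chi-\sigma/2)\mathbf w$. Set
$$\lambda=\frac{2[2\rho_t-\tau_t']_+}\sigma\le\min\Big\{\frac12,\frac{2d_t}\sigma\Big\},\qquad u_t=(1-\lambda)u+\lambda u'.$$
Then $\overline G_t(u_t)\le(2\chi+\tau_t')\mathbf w$, so $u_t\in\mathcal X_t$. Moreover, $u_t\ge u^\circ/2$ and $F_t(u_t)\le F_t(u)+2L\lambda$, which gives the stated bound. In both cases, $u_t$ depends only on quantities that are constant on the segment. ∎

### B.4 Proof of Lemma 6.4

Fix a good segment, with decision set $\mathcal X$ and comparator $u$. Discard the coordinates that vanish on all of $\mathcal X$; the vector $u^\circ$ also vanishes there. On the remaining coordinates all iterates are positive, because $x\log x$ has slope $-\infty$ at zero.

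Let $\Psi$ be the objective in (3) without its last term. First-order optimality gives
$$\langle\nabla\Psi(x^r),x^r-u\rangle\le\alpha\big(D(u,y^r)-D(u,x^r)\big).$$
The definition of $y^{r+1}$ gives the identity
$$\langle\ell_r,x^r-u\rangle=\alpha\big(D(u,x^r)-D(u,y^{r+1})+D(x^r,y^{r+1})\big),$$
where at the end of the segment $y^{r+1}$ denotes the value before the restart.

Since $|\ell_r(z)|\le1\le\alpha$ and $e^{-a}-1+a\le a^2$ for $|a|\le1$, we have $D(x^r,y^{r+1})\le L/\alpha^2$. The initial divergence is at most $L\log(SA)+1\le2L\iota$. Over any $n$ initial episodes of the segment, therefore,
$$\sum_r\langle\ell_r+\nabla\Psi(x^r),x^r-u\rangle\le2\alpha L\iota+nL/\alpha .$$

Each summand equals
$$F_r(x^r)-F_r(u)+\frac\Gamma h\sum_z\frac{u(z)-x^r(z)}{x^r(z)+1/T}.$$
As $u\ge u^\circ/2$ and $h<r\le2h$, this is at least
$$F_r(x^r)-F_r(u)+\frac\Gamma2(Z_r-Z_{r-1})-\frac{2\Gamma SA}r .$$

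Sum over the good segments up to time $t$. By Lemma 6.1, the mirror descent terms add up to $O(\iota^2L\sqrt{SAT})=O(R)$. The terms $2\Gamma SA/r$ add up to at most $2R$. Finally, (9) with $q=L$ gives $\Gamma Z_{t_0}\le\Gamma SA\iota=R$. ∎

### B.5 Proof of Lemma 6.5

We use induction on $t$. At $t=t_0$, both claims follow from (5). Let $t>t_0$, and consider a batch $m$ with $t_m<t$.

By the induction hypothesis, at least $t_m/2$ of the first $t_m$ episodes are good. Moreover, $n_{t_m}(z)$ is at least the sum of $x^r(z)+1/T$ over these episodes. The inequality between arithmetic and harmonic means gives
$$\frac{u^\circ(z)}{n_{t_m}(z)}\le\frac4{t_m^2}\sum_{r\le t_m,\ r\text{ good}}\frac{u^\circ(z)}{x^r(z)+1/T}\le\frac{4Z_t(z)}{t_m}.$$

By step 3 of the algorithm, $\bar n(z)>n_{t_m}(z)/2$ throughout batch $m$. For $r$ in this batch, Lemma 4.2(a) and the Cauchy–Schwarz inequality yield
$$\rho_r^2\le O(L^2S\iota)\sum_{z\in J_r}\frac{u^\circ(z)}{n_{t_m}(z)}\le\frac{O(L^2S\iota)}{t_m}\sum_{z\in J_r}Z_t(z).$$

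Let $J^{(m)}$ be the set of pairs that are overdue at some point in batch $m$. At most $6\sqrt{Tt_m}/M$ episodes of the batch have $d_r\ne0$, and $\tau_r=\tau\sqrt{T/t_m}$. The powers of $t_m$ cancel:
$$\sum_{r\le t,\ r\text{ in batch }m}d_r\le O\Big(\frac{L^2S\iota}{M\tau}\Big)\sum_{z\in J^{(m)}}Z_t(z).$$
By Lemma 6.1, each pair belongs to at most $2\iota$ of the sets $J^{(m)}$. Hence
$$\sum_{t_0<r\le t}d_r\le O\Big(\frac{L^2S\iota^2}{M\tau}\Big)Z_t=O\Big(\frac{\iota^3\Phi^2KT}{M^2R^2}\Big)\Gamma Z_t .$$
With (6), this proves the second claim at time $t$, with a constant that does not depend on $t$.

For the first claim, Lemma 6.4, the bound $|F_r|\le L$ and $R\le Lt_0$ give $\Gamma Z_t=O(Lt)$. By Lemma 6.3, the number of bad episodes up to $t$ is at most
$$\frac4\varsigma\sum_{t_0<r\le t}d_r\le O(1/C)\,\frac{\Gamma Z_t}L\le\frac t4$$
for large $C$. The only other episodes that are not good belong to stages $0,\dots,L-1$, and by (5) there are at most $t/4$ of them. This completes the induction. ∎
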